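# Closed Convex Cones and Sets in Infinite Dimensions: Closed Faces or Universality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The open components of a convex cone correspond to those of its faces which have nonempty intrinsic cores. We determine when these are all the faces, and what happens when they are not. A closed convex subset of a Fréchet space is shown to be of exactly one of two kinds. Either all its faces are closed and have nonempty intrinsic cores, or every metrizable compact convex set is affinely homeomorphic to its section by a closed affine subspace. This rests on a dichotomy for cones generated by sets closed under convex series: such a cone either has no face with empty intrinsic core or has the positive cone of $\ell^\infty$ as a linear section. Cones of the first kind are exactly those for which the Farkas lemma holds with well-ordered lexicographic certificates. A single linear inequality over a cone of the second kind can describe any closed convex subset of any separable normed space. We also characterize the closed cones admitting continuous certificates, show that in separable Banach spaces the classification of open components has only two possible complexities, and find all internal geometric structures of cones of the first kind.

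**Keywords:** Convex cone, Intrinsic core, Open component, Universal convex set, Step-linear function, Farkas lemma

**MSC Classification:** 52A07, 52A05, 46B40, 90C48

## 1 Introduction

Finite-dimensional convex analysis relies on two facts: every face of a convex set has a relative interior point, and every face of a closed convex set is closed. They lie behind the theory of face lattices [1], the lexicographic description of faces [2], and facial reduction in conic optimization [3, 4]. Both fail already for the positive cone of $\ell^2$. What remains of the theory in general vector spaces has recently been studied in [5–9].

Our starting point is the paper [7] of Gorokhovik. It decomposes a convex cone into open components, which form an upper semilattice called the internal geometric structure of the cone. The open components are the nonempty intrinsic cores of faces. Hence the internal and the facial structure coincide precisely when no face has an empty intrinsic core. We call such cones and sets *tame*, and all others *wild*. The wild cones exhibited in [7] are built from Hamel bases.

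In the present paper we ask what wildness means for the closed cones and sets met in analysis. The main result, Theorem 6, says that *a closed convex subset $Q$ of a Fréchet space has exactly one of the following properties:*

- *all faces of $Q$ are closed and have nonempty intrinsic cores;*
- *every metrizable compact convex set is affinely homeomorphic to the intersection of $Q$ with a closed affine subspace.*

Thus the two finite-dimensional facts above are equivalent for closed sets, and a single face violating either of them makes $Q$ universal.

The closest earlier result known to us is due to Lazar [10], who found a compact simplex having every metrizable compact convex set as a section. Grząślewicz [11] constructed a finite-dimensional analogue. Theorem 6 identifies all closed convex sets with Lazar's property. In finite dimensions Saunderson [12] showed that cones without long chains of faces have limited expressive power. Our results show that one infinite ascending chain already gives unlimited expressive power. Special classes with a well-behaved facial structure have been studied before, notably infinite-dimensional polytopes (see Fonf's results in [13]) and lattice cones with chain conditions [14]. The link between a chain condition and closedness has a precedent in the ideals of Noetherian Banach algebras [15].

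In Section 2 we prove a dichotomy for a class of cones, not necessarily closed, in real vector spaces. Section 3 contains the main theorem. In Section 4 we show that tameness is exactly the condition under which infeasibility can always be certified by a well-ordered family of linear functions, and we determine when these functions can be taken continuous. Section 5 treats the classification of open components by invariants. In Section 6 we describe all internal geometric structures that occur in the tame case.

We end this section with notation and preliminary facts. Vector spaces are real. Convex sets and faces are nonempty, cones are convex and contain the origin, and compact convex sets lie in Hausdorff locally convex spaces. We write $\operatorname{Lin}$ for the linear hull and $\operatorname{icr}$ for the intrinsic core. A *section* of a convex set is its nonempty intersection with an affine subspace. If the subspace is closed, we speak of a *closed section*.

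For points $x,y$ of a convex set $Q$, the *dominance relation* $y\trianglelefteq_Q x$ means that $x+\lambda(x-y)\in Q$ for some $\lambda>0$. For a cone $K$ this says that $cx-y\in K$ for some $c>0$. Dominance is a preorder, with strict part $\lhd_Q$ and symmetric part $\sim_Q$. The classes of $\sim_Q$ are the *open components*, and they form the upper semilattice $\mathcal O(Q)$. We use the following facts from [5, 7].

- The set $F_Q(x):=\{y\in Q\mid y\trianglelefteq_Q x\}$ is the smallest face containing $x$.
- For a face $F$, we have $x\in\operatorname{icr}F$ if and only if $F=F_Q(x)$.
- Every point of the open segment between $x$ and $y$ is a least upper bound of $x$ and $y$.
- The union of an upward directed family of faces is a face.

**Lemma 1.** *Let $Q$ be a convex set.*

*(i) The following are equivalent: $Q$ is tame; $Q$ has no strictly increasing sequence of faces; $Q$ has no sequence $x_1\lhd_Q x_2\lhd_Q\cdots$.*

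*(ii) If $A$ is an affine map and $P=A^{-1}(Q)\neq\varnothing$, then $y\trianglelefteq_P x$ if and only if $Ay\trianglelefteq_Q Ax$. Hence affine preimages and sections of tame sets are tame.*

*(iii) If $0\in Q$, then $F\mapsto\mathbb R_+F$ is an order isomorphism from the faces of $Q$ containing $0$ onto the faces of $\mathbb R_+Q$.*

*Proof.* (i) The union of a strictly increasing sequence of faces is a face which is not of the form $F_Q(x)$. A sequence $x_1\lhd x_2\lhd\cdots$ gives strictly increasing faces $F_Q(x_n)$. If there is no such sequence, every face $F$ has a maximal point $x$. For $y\in F$ we then have $y\trianglelefteq (x+y)/2\trianglelefteq x$, so $F=F_Q(x)$.

(ii) This follows from the definition and (i).

(iii) Let $F\ni0$ be a face, and let $u,v\in\mathbb R_+Q$ with $u+v\in\mathbb R_+F$. For small $\theta>0$ we have $\theta u,\theta v\in Q$ and $\theta(u+v)/2\in F$. Thus $u,v\in\mathbb R_+F$, and $\mathbb R_+F$ is a face. If $y\in Q$ and $\theta y\in F$ with $0<\theta<1$, then $y\in F$. Hence $Q\cap\mathbb R_+F=F$, and the inverse map is $G\mapsto G\cap Q$. ∎

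## 2 Internal geometric structure of series complete cones

**Definition 2.** A cone $K$ in a real vector space is *series complete* if there are a Hausdorff locally convex topology on $\operatorname{Lin}K$ and a set $B$ with $K=\mathbb R_+B$ such that
$$\sum_n\mu_nb_n\ \text{ converges to a point of }B\quad\text{whenever } b_n\in B,\ \mu_n\ge0,\ \sum_n\mu_n\le1 .$$

The topology is only required to exist, so this is a property of the cone alone. Closed cones in Banach spaces are series complete: take for $B$ the intersection with the unit ball. So are their finite sums and continuous linear images, which need not be closed. Another example is $\mathbb R_+B$ for any compact convex set $B\ni0$.

The set $B$ is convex and contains $0$. It is bounded, since otherwise some series $\sum2^{-n}b_n$ would diverge. Therefore, for any $b_n\in B$, the map $\mu\mapsto\sum\mu_nb_n$ is linear and continuous from $\ell^1$ to $\operatorname{Lin}K$. This justifies the regroupings of series below.

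**Theorem 3.** *For a series complete cone $K$ exactly one of the following holds:*

*(i) $K$ is tame;*

*(ii) there is an injective linear map $S:\ell^\infty\to\operatorname{Lin}K$ such that*
$$St\in K\iff t\ge0. \tag{1}$$

*In case (ii), for any $B$ as in Definition 2, the map can be taken of the form*
$$St=\sum_jt_j\lambda_jb_j,\qquad b_j\in B,\quad\lambda_j>0,\quad\sum_j\lambda_j\le1. \tag{2}$$

The proof combines the iteration from the open mapping theorem, in Jameson's convex series form [16], with a gliding hump argument.

*Proof.* The cone $\ell^\infty_+$ is wild, so the two cases exclude each other by Lemma 1(ii).

Let $K$ be wild, and choose $x_1\lhd_Kx_2\lhd_K\cdots$ in $B$. Put
$$\Delta:=\Big\{\sum_k\mu_kx_k\ \Big|\ \mu_k\ge0,\ \sum_k\mu_k\le1\Big\}\subseteq B,$$
and let $\Delta_0$ consist of the sums with finitely many nonzero coefficients. Like $B$, the set $\Delta$ is closed under the series of Definition 2.

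*Step 1. For every $h\in\mathbb R_+\Delta_0$ and $R>0$ there is $y\in\Delta_0$ with $y\notin h+\frac14\Delta-RB$.*

Suppose not. Cutting off a tail of a series shows that $\Delta\subseteq\Delta_0+\frac14\Delta$. Hence
$$\Delta\subseteq h+\tfrac12\Delta-RB .$$
Starting from any $z_0\in\Delta$, choose $z_n\in\Delta$ and $c_n\in B$ with $z_n=h+\frac12z_{n+1}-Rc_n$. Then
$$z_0=(2-2^{1-n})h+2^{-n}z_n-R\sum_{k=0}^{n-1}2^{-k}c_k .$$
Letting $n\to\infty$ gives $2h-z_0\in2RB\subseteq K$. So $h$ dominates every point of $\Delta$. But $h$ is a nonnegative combination of $x_1,\dots,x_N$ for some $N$. Thus $x_{N+1}\trianglelefteq h\trianglelefteq x_N$, a contradiction.

*Step 2.* Put $\varepsilon_n:=8^{-n}/n!$ for $n\ge1$. Then $\sum\varepsilon_n\le1$ and $n\sum_{k>n}\varepsilon_k\le\varepsilon_n/4$. By Step 1 we can choose $y_n\in\Delta_0$ recursively so that
$$y_n\notin\frac n{\varepsilon_n}\sum_{k<n}\varepsilon_ky_k+\frac14\Delta-\frac{3n}{\varepsilon_n}B. \tag{3}$$
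We claim that for $t\in\ell^\infty$
$$z:=\sum_kt_k\varepsilon_ky_k\in K\quad\Longrightarrow\quad\liminf_nt_n\ge0. \tag{4}$$

Otherwise, after rescaling, $t_n\le-1$ for infinitely many $n$. Take such an $n$ so large that $\|t\|_\infty\le n$ and $z\in nB$. With $\tau:=-1/t_n\in(0,1]$ we have
$$\varepsilon_ny_n=n\sum_{k<n}\varepsilon_ky_k+n\sum_{k>n}\varepsilon_ky_k-\Big[\sum_{k\ne n}(n-\tau t_k)\varepsilon_ky_k+\tau z\Big].$$
The second term lies in $\frac{\varepsilon_n}4\Delta$. Since $0\le n-\tau t_k\le2n$, the bracket lies in $2nB+nB=3nB$. This contradicts (3) and proves (4).

*Step 3.* Partition $\mathbb N$ into infinite sets $N_1,N_2,\dots$ and put
$$\lambda_j:=\sum_{n\in N_j}\varepsilon_n,\qquad b_j:=\lambda_j^{-1}\sum_{n\in N_j}\varepsilon_ny_n\in B .$$
Define $S$ by (2). If $t\ge0$, then $St\in\|t\|_\infty B\subseteq K$. Conversely, $St=\sum_nt'_n\varepsilon_ny_n$, where $t'_n=t_j$ for $n\in N_j$. Each $t_j$ occurs infinitely often in $t'$, so $St\in K$ implies $t\ge0$ by (4). This proves (1). Applying (1) to $\pm t$ shows that $S$ is injective. ∎

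A map of the form (2) is continuous and sends $[0,1]^{\mathbb N}$ into $B$. On bounded subsets of $\ell^\infty$ it is also continuous for coordinatewise convergence, because the series converges uniformly there.

**Corollary 4.** *Let $K$ be a wild series complete cone. Every closed convex subset $C$ of a separable normed space $Y$ can be written as*
$$C=\{y\in Y\mid Ay+b\in K\}$$
*with a continuous linear map $A$. If $C$ is a cone, one can take $b=0$, and $\mathcal O(C)$ embeds into $\mathcal O(K)$ as an upper semilattice.*

*Proof.* By separation and the Lindelöf property, $C=\{y\mid f_j(y)+c_j\ge0\text{ for all }j\in\mathbb N\}$, where $f_j\in Y^*$ and $\|f_j\|+|c_j|\le1$. For a cone we may take $c_j=0$. Put $Ay:=S((f_j(y))_j)$ and $b:=S((c_j)_j)$. The last assertion follows from Lemma 1(ii). ∎

In particular, any two wild closed cones in separable Banach spaces are linear preimages of each other. Up to mutual embeddability they have a single internal geometric structure.

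**Remark 5.** By (1), a wild series complete cone has continuum many pairwise incomparable open components. Hence a series complete cone is tame whenever $\mathcal O(K)$ is countable or linearly ordered. The cone of finitely supported nonnegative sequences is wild and has countably many open components, so completeness cannot be dropped from Theorem 3.

## 3 Faces and sections of closed convex sets

Throughout this section $Q$ is a closed convex subset of a Fréchet space $X$.

**Theorem 6.** *The following statements are equivalent:*

*(i) $Q$ is tame, that is, every face of $Q$ has a nonempty intrinsic core;*

*(ii) every face of $Q$ is closed;*

*(iii) every face of $Q$ is a Borel set;*

*(iv) every closed section of $Q$ has a nonempty intrinsic core;*

*(v) some metrizable compact convex set is not affinely homeomorphic to any closed section of $Q$.*

For the proof we need three lemmas.

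**Lemma 7.** *If $Q$ is tame, then all its faces are closed.*

*Proof.* Let $F$ be a face and $D\subseteq Q$ its closure. For $(d_n)\in D^{\mathbb N}$ put $m_k:=(d_1+\dots+d_k)/k$. The point $m_{k+1}$ dominates both $m_k$ and $d_{k+1}$. By Lemma 1(i) there is $k$ with $m_{k+1}\trianglelefteq m_k$, and then $d_{k+1}\trianglelefteq m_k$. Thus the completely metrizable space $D^{\mathbb N}$ is covered by the closed sets
$$Z_{k,r}:=\{(d_n)\mid m_k+r^{-1}(m_k-d_{k+1})\in Q\},\qquad k,r\in\mathbb N .$$
By Baire's theorem some $Z_{k,r}$ contains a product $\prod U_n$ of nonempty relatively open subsets of $D$.

Choose $d_n\in U_n\cap F$ for $n\le k$. Then $m_k\in F$, and $m_k$ dominates every point of $U_{k+1}$. Hence $U_{k+1}\subseteq F$. Fix $a\in U_{k+1}$. For any $y\in D$ and small $\varepsilon>0$ we have $(1-\varepsilon)a+\varepsilon y\in U_{k+1}\subseteq F$. As $F$ is a face, $y\in F$. ∎

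**Lemma 8.** *If $Q$ is wild, there are $q\in Q$ and a linear map $S:\ell^\infty\to X$, continuous on bounded sets for coordinatewise convergence, such that*
$$t\in[0,1]^{\mathbb N}\ \Longrightarrow\ q+St\in Q\ \Longrightarrow\ t\ge0. \tag{5}$$

*Proof.* Take $x_0\lhd x_1\lhd\cdots$ in $Q$ and translate so that $q:=x_0=0$. Since $0\trianglelefteq x_n$, we have $\theta x_n\sim x_n$ for $0<\theta<1$. We may therefore assume that $x_n\to0$. The closed convex hull $D$ of the $x_n$ is then compact.

Put $W:=D-D$ and $B:=Q\cap W$. The set $B$ is compact, convex and contains $D$, so $K:=\mathbb R_+B$ is series complete in the topology of $X$. The faces $F_Q(x_n)\cap B$ of $B$ contain $0$ and strictly increase. By Lemma 1, $K$ is wild.

Take $S$ from Theorem 3. It maps $[0,1]^{\mathbb N}$ into $B\subseteq Q$, and its range lies in the subspace $\mathbb R_+W$. If $St\in Q$, then $\theta St\in Q\cap W=B$ for small $\theta>0$, so $t\ge0$ by (1). ∎

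The range of $S$ is not closed, and its closure may meet $Q$ in points about which (5) says nothing. The next lemma removes this difficulty. The choice of the vectors $w_n$ in its proof is modelled on Mazur's construction of basic sequences.

**Lemma 9.** *If $Q$ is wild, then every metrizable compact convex set $C$ is affinely homeomorphic to a closed section of $Q$.*

*Proof. Step 1: coordinates on a part of $Q$.* Take $q$ and $S$ from Lemma 8, and put $\bar x:=q+S(\frac12,\frac12,\dots)$. The closed linear hull $X_0$ of the images of the unit vectors under $S$ is separable. So there are $\psi_1,\psi_2,\ldots\in X^*$ separating its points.

We construct sequences $d_n\in\ell^\infty$ with disjoint finite supports, vectors $w_n:=Sd_n$, and continuous affine functions $\varphi_n$ on $X$ with linear parts $f_n$. At stage $n$ choose a finitely supported $d_n\neq0$, supported beyond the earlier ones, such that
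$$f_k(w_n)=\psi_k(w_n)=0\qquad(k<n). \tag{6}$$
This imposes only finitely many linear conditions. Multiply $d_n$ by a scalar so that $\|d_n\|_\infty=\frac12$ and some coordinate equals $\frac12$.

Let $P_n:=\{\bar x+\sum_{k<n}s_kw_k\mid|s_k|\le1\}$. By (5), the set $P_n-w_n$ lies in $Q$, while the compact convex set $P_n-(1+\frac1n)w_n$ is disjoint from $Q$. Choose $\varphi_n$ nonnegative on $Q$ and negative on the latter set. Then $f_n(w_n)>0$. Normalizing, we obtain
$$\varphi_n\ge0\ \text{ on }Q,\qquad f_n(w_n)=1,\qquad1\le\varphi_n<1+\tfrac1n\ \text{ on }P_n. \tag{7}$$

Let $X_1\subseteq X_0$ be the closed linear hull of the $w_n$. We claim that the $f_n$ separate the points of $X_1$. By (6) and (7), the restrictions of $f_1,\dots,f_i$ to $\operatorname{Lin}\{w_1,\dots,w_i\}$ form a basis of its dual. Moreover $f_1,\dots,f_i$ and $\psi_i$ vanish at $w_n$ for $n>i$. Hence $\psi_i$ agrees on $X_1$ with a linear combination of $f_1,\dots,f_i$, and the claim follows.

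*Step 2: prescribing the coordinates.* For $s\in[-1,1]^{\mathbb N}$ the point
$$v(s):=q+S\Big(\big(\tfrac12,\tfrac12,\dots\big)+\sum_ks_kd_k\Big)=\bar x+\sum_ks_kw_k$$
belongs to $Q\cap(\bar x+X_1)$ and depends continuously on $s$. Given $a\in[0,1]^{\mathbb N}$, define recursively
$$s_n:=a_n+\frac1n-\varphi_n\Big(\bar x+\sum_{k<n}s_kw_k\Big).$$
By (7) and induction, $s_n\in[-1,1]$. Setting $J(a):=v(s)$ and using (6), we obtain a continuous map $J:[0,1]^{\mathbb N}\to Q\cap(\bar x+X_1)$ with
$$\varphi_n(J(a))=a_n+\tfrac1n\qquad(n\in\mathbb N). \tag{8}$$

*Step 3: the section.* Countably many continuous affine functions separate the points of $C$, so we may assume that $C\subseteq[0,1]^{\mathbb N}$. Write
$$C=\{y\in\mathbb R^{\mathbb N}\mid h_n(y)\ge0\text{ for all }n\},$$
where the $h_n$ are continuous affine functions with $0\le h_n\le1$ on $C$. Arrange that the list $(h_n)$ includes all coordinate functions and repeats each of its members infinitely often. The map $H(y):=(h_n(y))_n$ then has a continuous linear left inverse $R$. Its range $\{a\mid HRa=a\}$ is therefore a closed affine subspace of $\mathbb R^{\mathbb N}$.

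Put $\Phi(v):=(\varphi_n(v)-\frac1n)_n$ and consider the closed affine subspace
$$M:=\{v\in\bar x+X_1\mid\Phi(v)\in H(\mathbb R^{\mathbb N})\}.$$
Let $v\in Q\cap M$ and $\Phi(v)=H(y)$. By (7), $h_n(y)\ge-1/n$ for all $n$. Each function is repeated infinitely often, so $y\in C$.

Thus $R\Phi$ is a continuous affine map from $Q\cap M$ to $C$. It is injective because the $f_n$ separate the points of $X_1$. By (8) it is surjective, with continuous inverse $JH$. ∎

*Proof of Theorem 6.* Lemma 7 gives (i)⇒(ii), and (ii)⇒(iii) is trivial.

(iii)⇒(i). Let $Q$ be wild. With $q,S$ from Lemma 8, put $z_I:=q+\frac12S\mathbf 1_I$ for $I\subseteq\mathbb N$. By (5), $z_I\trianglelefteq z_{I'}$ if and only if $I\subseteq I'$. For a free ultrafilter $\mathcal U$ on $\mathbb N$, the directed union
$$F_{\mathcal U}:=\bigcup_{I\notin\mathcal U}F_Q(z_I)$$
is a face. Its preimage under the continuous map $I\mapsto z_I$ is the complement of $\mathcal U$ in $\{0,1\}^{\mathbb N}$. A free ultrafilter lacks the Baire property [17, 8.50], so $F_{\mathcal U}$ is not Borel.

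Lemma 1(ii) gives (i)⇒(iv), and Lemma 9 gives (v)⇒(i).

(iv)⇒(v). The metrizable compact convex set $C:=\{t\in\mathbb R^{\mathbb N}\mid t\ge0,\ \sum t_n\le1\}$ has an empty intrinsic core. Indeed, given $t\in C$, choose $n_1<n_2<\cdots$ with $t_{n_k}\le4^{-k}$. The point with coordinates $2^{-k}$ at $n_k$ and zero elsewhere is not dominated by $t$. ∎

**Corollary 10.** *Suppose that some finite-dimensional compact convex set, for instance a disc or a triangle, is not affinely equivalent to a section of $Q$. Then $\operatorname{icr}Q\neq\varnothing$ and all faces of $Q$ are closed. This applies whenever all two-dimensional sections of $Q$ are semialgebraic.*

*Proof.* Use (v). For the last assertion, take a planar convex body which is not semialgebraic. ∎

Minkowski's theorem on extreme points also survives, in a countable form, exactly in the tame case.

**Corollary 11.** *Let $Q$ be compact. Then $Q$ is tame if and only if, in every closed section of $Q$, each point is a countable convex combination of extreme points of that section.*

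*Proof.* A wild $Q$ has a closed section affinely homeomorphic to the set of probability measures on $[0,1]$, and Lebesgue measure is not such a combination.

For the converse it suffices to treat a tame $Q$ itself. Fix $x\in Q$. Consider the nonnegative families $(\mu_e)$, indexed by the extreme points of $Q$, with
$$\sigma:=\sum\mu_e\le1\qquad\text{and}\qquad x-\sum\mu_ee\in(1-\sigma)Q.$$
A chain of such families converges in the $\ell^1$ norm to its supremum, which is again such a family by compactness. Take a maximal one, and suppose that $\sigma<1$. Write $x-\sum\mu_ee=(1-\sigma)r$. The face $F_Q(r)$ is compact by Lemma 7, so it contains an extreme point $e$ of $Q$. Then $r=\varepsilon e+(1-\varepsilon)r'$ with $r'\in Q$ and $0<\varepsilon<1$. Hence $\mu_e$ can be increased, a contradiction. ∎

**Remark 12.** Statements (i)–(iii) are also equivalent for a compact convex subset of an arbitrary Hausdorff locally convex space. In Lemma 7 the space $D^{\mathbb N}$ is then compact, and in Lemma 8 one takes $B=Q$.

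## 4 Analytical certificates of infeasibility

A *well-ordered cortege* on a vector space $X$ is a family $(l_\alpha)_{\alpha<\theta}$ of linear functions, indexed by an ordinal, in which each function is nonzero on the common kernel of its predecessors. As in [7], it generates a *step-linear function* $u$. Here $u(x)$ is the first nonzero number among the $l_\alpha(x)$, and $u(x)=0$ if there is none.

Let $K\subseteq X$ be a cone, $L\subseteq X$ a subspace and $b\in X$. The pair $(L,b)$ is *infeasible* if $(b+L)\cap K=\varnothing$. A *certificate* for $(L,b)$ is a well-ordered cortege whose step-linear function satisfies
$$u\ge0\ \text{ on }K,\qquad u=0\ \text{ on }L,\qquad u(b)<0. \tag{9}$$
A pair with a certificate is infeasible.

If corteges of arbitrary order type are allowed, the separation theorem in [7, Section 6] yields (9) for every infeasible pair. Well-ordered corteges are those which can be built one function after another, as in finite-dimensional facial reduction [3, 4]. The proof of (i)⇒(ii) below is a transfinite version of that procedure.

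**Theorem 13.** *For a series complete cone $K\subseteq X$ the following statements are equivalent:*

*(i) $K$ is tame;*

*(ii) every infeasible pair has a certificate;*

*(iii) every infeasible pair with $\dim L\le1$ has a certificate.*

*Proof.* (i)⇒(ii). We construct $l_\alpha$ recursively, writing $G_\alpha:=\{x\in K\mid l_\beta(x)=0\text{ for all }\beta<\alpha\}$. Suppose that each $l_\beta$ with $\beta<\alpha$ is nonnegative on $G_\beta$ and vanishes on $L$ and at $b$.

Then $G_\alpha$ is a face of $K$. A point of $\operatorname{icr}G_\alpha$ also lies in the intrinsic core of the cone $G_\alpha+L$, and this cone does not contain $b$. Hence there is a linear function $l_\alpha$, not identically zero on $(G_\alpha+L)\cup\{b\}$, with
$$l_\alpha\ge0\ \text{ on }G_\alpha+L,\qquad l_\alpha(b)\le0.$$
Indeed, if $b\notin\operatorname{Lin}G_\alpha+L$, take $l_\alpha$ zero on that subspace and negative at $b$. Otherwise separate $b$ from the cone within that subspace, where the cone has a nonempty core, and extend linearly.

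The function $l_\alpha$ vanishes on $L$. If $l_\alpha(b)<0$, we stop. Otherwise $G_{\alpha+1}\subsetneq G_\alpha$, so the recursion must stop at some ordinal. Each $l_\alpha$ is nonzero at a point of $G_\alpha\cup\{b\}$, where its predecessors vanish. Thus we obtain a cortege, and it satisfies (9).

The implication (ii)⇒(iii) is trivial.

(iii)⇒(i). Let $K$ be wild and take $S$ as in (2). Put $x:=S((1/j)_j)$ and $z:=S(1,1,\dots)$. By (1), the pair $(\mathbb Rx,-z)$ is infeasible. Suppose that $(l_\alpha)$ is a certificate for it.

Define $T:\ell^1\to X$ by $T\mu:=\sum\mu_jb_j$, so that $T(\ell^1_+)\subseteq K$. We show by induction that $l_\alpha T=0$. If this holds for all earlier indices, then $l_\alpha T$ is a positive linear function on $\ell^1$ by (9), and hence is continuous. It vanishes at the strictly positive sequence $(\lambda_j/j)_j$, because $u(x)=0$. So it is zero.

Since $z=T((\lambda_j)_j)$, we get $u(-z)=0$, contrary to (9). ∎

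Together with Corollary 4 this gives a sharp alternative for conic constraints. Over a given series complete cone, either facial reduction certifies every infeasible system, or every closed convex subset of a separable normed space is the solution set of a system. Next we require continuity.

**Theorem 14.** *For a closed cone $K$ in a Banach space the following statements are equivalent:*

*(i) every face of $K$ has a closed linear hull;*

*(ii) every infeasible pair with $\dim L<\infty$ has a certificate consisting of continuous functions;*

*(iii) the same holds for pairs with $\dim L\le1$.*

*Proof.* Note that $F=K\cap\operatorname{Lin}F$ for every face $F$.

(i)⇒(ii). A strictly increasing sequence of faces $F_n$ would make the Banach space $\operatorname{Lin}\bigcup F_n$ a countable union of proper closed subspaces. Hence $K$ is tame.

Run the recursion of Theorem 13. The closed cone $G_\alpha$ has a nonempty core in the Banach space $\operatorname{Lin}G_\alpha$, and therefore a nonempty interior there. The subspace $\operatorname{Lin}G_\alpha+L$ is closed, and $G_\alpha+L$ has a nonempty interior in it by the open mapping theorem. In both cases of the recursion the Hahn–Banach theorem now gives a continuous $l_\alpha$.

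The implication (ii)⇒(iii) is trivial.

(iii)⇒(i). By Theorems 13 and 6, $K$ is tame and its faces are closed. Suppose that $F$ is a face whose linear hull is not closed, and fix $z\in\operatorname{icr}F$.

First, $F\setminus\operatorname{icr}F$ is dense in $F$. Otherwise there are $x_0\in F$ and $r>0$ such that all points of $F$ within distance $r$ of $x_0$ lie in $\operatorname{icr}F$. For $v\in\operatorname{Lin}F$ with $\|v\|<r$, the set $\{\tau\in[0,1]\mid x_0+\tau v\in F\}$ is then open and closed in $[0,1]$, so $x_0+v\in F$. The closed set $F-x_0\subseteq\operatorname{Lin}F$ thus contains a ball of the closure of $\operatorname{Lin}F$, a contradiction.

For $n\in\mathbb N$ consider the relatively open subsets of $F$
$$U_n:=\{x\mid\operatorname{dist}(cx-z,F)<1/n\text{ for some }c>0\},\qquad V_n:=\{x\mid nx-z\notin F\}.$$
They are dense, since $U_n\supseteq\operatorname{icr}F$ and $V_n\supseteq F\setminus\operatorname{icr}F$. By Baire's theorem some $x$ belongs to all of them. Then $cx-z\notin F$ for every real $c$, so the pair $(\mathbb Rx,-z)$ is infeasible.

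Let $(l_\alpha)$ be a continuous certificate for it. We show by induction that each $l_\alpha$ vanishes on $F$. If its predecessors do, then $l_\alpha\ge0$ on $F$. Since $l_\alpha(x)=0$ and $x\in U_n$, we get $0\le l_\alpha(z)\le\|l_\alpha\|/n$ for all $n$. Thus $l_\alpha(z)=0$, and so $l_\alpha=0$ on $F$. Hence $u(-z)=0$, contrary to (9). ∎

**Example 15.** In $\mathbb R\times\ell^2$ consider the closed cones
$$\{(\tau,x)\mid\|x\|\le\tau\}\qquad\text{and}\qquad\Big\{(\tau,x)\ \Big|\ \Big(\sum j^2x_j^2\Big)^{1/2}\le\tau\Big\}.$$
Both are tame, since their nonzero proper faces are rays. The first satisfies the conditions of Theorem 14. The second has a nonclosed linear hull, so some of its infeasible systems in one unknown have only discontinuous certificates.

## 5 Classification of open components

Let $E$ and $E'$ be equivalence relations on Polish spaces. Recall that $E$ is *Borel reducible* to $E'$ if there is a Borel map $g$ with $xEy\iff g(x)E'g(y)$. The relation $E$ is *smooth* if it is Borel reducible to equality on $\mathbb R$.

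We use the theorem of Harrington, Kechris and Louveau [18]. It states that a Borel equivalence relation $E$ is not smooth if and only if there is a continuous map $g$ on $\{0,1\}^{\mathbb N}$ such that $g(a)Eg(b)$ exactly when $a$ and $b$ differ in finitely many places.

Let $E_{\ell^\infty}$ denote the relation $a-b\in\ell^\infty$ on $\mathbb R^{\mathbb N}$. It is not smooth, and Rosendal [19] proved that every $\sigma$-compact equivalence relation is Borel reducible to it.

**Theorem 16.** *Let $K$ be a closed cone in a separable Banach space.*

*(i) If $K$ is tame, then $\sim_K$ is smooth and $K$ has at most $2^{\aleph_0}$ faces.*

*(ii) If $K$ is wild, then $\sim_K$ and $E_{\ell^\infty}$ are Borel reducible to each other, and $K$ has $2^{2^{\aleph_0}}$ faces.*

*Proof.* (i) The relation $\sim_K$ is $F_\sigma$. Suppose it is not smooth, and take $g$ as above. The finite modifications of any $a$ are dense in $\{0,1\}^{\mathbb N}$, and $F_K(g(a))$ is closed. Hence this face contains the whole range of $g$. So all values of $g$ are equivalent, a contradiction. The bound on the number of faces holds because they are closed.

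(ii) Take $S$ from Theorem 3. For strictly positive $t,t'\in\ell^\infty$, (1) shows that $St\sim_KSt'$ if and only if $\log t-\log t'$ is bounded. Since $|\xi^+-\eta^+|+|\xi^--\eta^-|=|\xi-\eta|$ for real $\xi,\eta$, the continuous map
$$a\mapsto S(e^{-a_1^+},e^{-a_1^-},e^{-a_2^+},e^{-a_2^-},\dots)$$
reduces $E_{\ell^\infty}$ to $\sim_K$.

Conversely, write $K=\{x\mid f_i(x)\ge0\text{ for all }i\in\mathbb N\}$ with continuous linear $f_i$. Then $x\sim_Ky$ if and only if $c^{-1}f_i(y)\le f_i(x)\le cf_i(y)$ for some $c\ge1$ and all $i$. Therefore $x\mapsto\big(\log(f_i(x)+1/k)\big)_{i,k}$ is a reduction in the other direction.

Finally, the faces $F_{\mathcal U}$ from the proof of Theorem 6 are distinct, and there are $2^{2^{\aleph_0}}$ free ultrafilters. ∎

## 6 Realization of internal geometric structures

We first observe that, without completeness, the internal geometric structure is subject to no restriction. The construction uses the standard representation of a semilattice by sets.

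**Proposition 17.** *Every upper semilattice $\Lambda$ with a least element is isomorphic to $\mathcal O(K_\Lambda)$ for some cone $K_\Lambda$.*

*Proof.* Put $A_s:=\{t\in\Lambda\mid s\not\le t\}$. Then $A_{s\vee s'}=A_s\cup A_{s'}$, and $A_s\subseteq A_{s'}$ if and only if $s\le s'$. Let $E_s$ consist of the functions $f\in\ell^\infty(\Lambda)$ which vanish off $A_s$ and are bounded below on $A_s$ by a positive constant. Since $E_s+E_{s'}\subseteq E_{s\vee s'}$, the set $K_\Lambda:=\bigcup_sE_s$ is a cone.

Let $f\in E_s$ and $g\in E_{s'}$. If $s\le s'$, then $cg-f\in E_{s'}$ for large $c$. If $cg-f\in K_\Lambda$, then $cg\ge f$, so $A_s\subseteq A_{s'}$. Thus the $E_s$ are the open components, and they are ordered as $\Lambda$. ∎

The next theorem shows that in the tame case completeness adds no restriction to the chain condition of Lemma 1.

**Theorem 18.** *For an upper semilattice $\Lambda$ with a least element the following statements are equivalent:*

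*(i) $\Lambda$ has no strictly increasing sequence;*

*(ii) $\Lambda\cong\mathcal O(K)$ for a tame series complete cone $K$;*

*(iii) there are a tame bounded closed convex set $Q$ in a Banach space and a point $q\in Q$ such that $\Lambda$ is isomorphic to the ordered set of faces of $Q$ containing $q$.*

*Proof.* Each of (ii) and (iii) implies (i) by Lemma 1. Assume (i). Then every subset of $\Lambda$ has a join, equal to the join of a finite subset, so $\Lambda$ is a complete lattice.

For $x\in\ell^1(\Lambda)$ put $\hat x:=\sum_sx_s\mathbf 1_{A_s}$, that is, $\hat x(t)=\sum_{s\not\le t}x_s$. Let $C$ be the set of all $x\in\ell^1(\Lambda)$ such that
$$\hat x(r)^2\le\sum_{t\in T}\hat x(t)\quad\text{for all finite nonempty }T\subseteq\Lambda\text{ and all }r\ge\bigwedge T. \tag{10}$$
This set is closed, convex and contains $0$. We claim that
$$K:=\mathbb R_+C=\{x\mid\hat x\in K_\Lambda\}. \tag{11}$$

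Let $\hat x\in E_s$, with $\hat x\ge m>0$ on $A_s$. If $r\ge\bigwedge T$ and $\hat x(r)\ne0$, then $s\not\le\bigwedge T$, so $T$ meets $A_s$. Hence $\theta x\in C$ whenever $\theta>0$ and $\theta\|\hat x\|_\infty^2\le m$.

Conversely, let $x\in C$. Taking $T=\{r\}$ gives $\hat x\ge0$. Let $T$ be any nonempty subset of $\Lambda$. As $T_0$ runs over its finite nonempty subsets, the sets $\{s\mid s\not\le\bigwedge T_0\}$ increase to $\{s\mid s\not\le\bigwedge T\}$. Since $x$ is summable, (10) yields
$$\hat x\Big(\bigwedge T\Big)^2\le\sum_{t\in T}\hat x(t). \tag{12}$$
The zero set of $\hat x$ contains the greatest element of $\Lambda$. It is upward closed by (10) and closed under meets by (12). So it equals $\{t\mid t\ge s\}=\Lambda\setminus A_s$ for some $s$.

Suppose there were $t_n\in A_s$ with $\hat x(t_n)\le2^{-n}$. The elements $r_N:=\bigwedge_{n\ge N}t_n$ increase, so by (i) they are eventually equal to some $r$. By (12), $\hat x(r)=0$. Then $t_N\ge r\ge s$ for large $N$, a contradiction. Thus $\hat x\in E_s$, and (11) is proved.

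The range of $x\mapsto\hat x$ meets every $E_s$. By Lemma 1, $\mathcal O(K)\cong\Lambda$ and $K$ is tame. So the faces of $K$ are also ordered as $\Lambda$.

Let $p$ be the Minkowski functional of $C$. It is convex, lower semicontinuous, and finite exactly on $K$. Put
$$\rho(x):=p(x)+\|x\|_1+\|x\|_2^2,\qquad Q:=\{x\in\ell^1(\Lambda)\mid\rho(x)\le1\}.$$
The set $Q$ is bounded, closed and convex, contains $0$, and satisfies $\mathbb R_+Q=K$. Hence $K$ is series complete, which proves (ii).

By Lemma 1(iii), the faces of $Q$ containing $0$ are ordered as $\Lambda$. The function $\rho$ is strictly convex on $K$, so a face with more than one point contains some $x$ with $\rho(x)<1$. Then $(1+\varepsilon)x\in Q$ for small $\varepsilon>0$, and the face contains $0$. Therefore $Q$ has no strictly increasing sequence of faces, which proves (iii). ∎

## 7 Conclusions

For closed convex sets, the difference between the internal geometric structure and the facial structure marks the boundary of the finite-dimensional theory. When the two structures coincide, faces are closed and sections have nonempty intrinsic cores. For closed cones in Banach spaces, infeasibility is then certified by well-ordered corteges, and in the separable case the open components are classified by real numbers. When the structures differ, all these properties fail together and the set is universal.

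Two questions remain open here. Theorem 18 describes the faces through one point of a tame closed set, but not its whole face lattice; that problem includes the description of the face lattices of polytopes. Also, the proof of Lemma 9 uses the metrizability of the ambient space. We do not know whether a wild compact convex subset of an arbitrary locally convex space has every metrizable compact convex set as a closed section.
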